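\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\theta}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cv}{\mathcal{C}(v)}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The regularity threshold for Gibbs families]{The Regularity Threshold for Statistical Inference in Parametrized Families of Gibbs Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
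\subjclass[2020]{37D35, 62F12, 37A20, 37A50}
\keywords{Gibbs measure, maximum likelihood estimator, identifiability, measurable Liv\v{s}ic theorem, non-summable variations}

\begin{abstract}
On a mixing subshift of finite type we consider potentials $F_\theta=f_0+\sum_{i=1}^d\theta_if_i$, where $f_1,\dots,f_d$ are linearly independent modulo constants on periodic orbits. Suppose the variations of all $f_i$ are eventually bounded by a sequence $v_n\downarrow0$, and put $\kappa=\liminf(v_1+\dots+v_n)/\log n$. If $\kappa=0$, the pressure is strictly convex and maximum likelihood is strongly consistent on compact parameter sets. The mean square error is at most $n^{-1+o(1)}$ when $v_n=o(1/n)$. If $\kappa>0$, we construct for every H\"older $f_0$ such functions $f_1,\dots,f_d$ with zero asymptotic covariance under the Gibbs measure of $f_0$. This measure remains the only equilibrium state on a neighbourhood of $\theta=0$, so no estimator is consistent. Any such degeneracy along a line $f_0+tf_1$ persists for $|t|\le1/\kappa$, and this radius is optimal. In particular, measurable coboundaries with these variations must have vanishing periodic sums exactly when $\kappa=0$.
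\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Statistical work on Gibbs measures of subshifts of finite type, such as the estimation of functionals by Ji \cite{Ji} or the Bayesian analysis in \cite{MMN}, usually assumes that the potentials are H\"older continuous. Under this assumption Denker, Kesseb\"ohmer, A.~O.~Lopes and S.~R.~C.~Lopes \cite{DKLL} study the family
\[ F_\theta=f_0+\sum_{i=1}^d\theta_if_i,\qquad \theta\in\Theta\subset\R^d. \]
They estimate $\theta$ from an initial string $\X_n=(X_0,\dots,X_{n-1})$ in two ways: by the likelihood of the eigenmeasures, and by a maximum potential principle. Both methods rest on their Theorem 2.6, which says that functions that are linearly independent as cohomology classes have a positive definite asymptotic covariance matrix under every invariant Gibbs measure. This is a form of Liv\v{s}ic rigidity \cite{Li}: what is visible on periodic orbits is also visible in a typical sample.

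We ask how far the H\"older assumption can be weakened, measuring regularity by the decay of the variations $\var_nf_i$. There are two questions.
\begin{enumerate}
\item Under which decay do the two estimators remain consistent?
\item Under which decay can a perturbation of a H\"older potential be visible on periodic orbits and yet leave the Gibbs measure unchanged?
\end{enumerate}

Earlier positive results concern bounded distortion or summable interactions. Griffiths and Ruelle \cite{GR} proved strict convexity of the pressure, modulo physical equivalence, for absolutely summable interactions. Carrasco and Rodr\'{\i}guez-Hertz \cite{CR} work in the Bowen class, which contains the functions of summable variation. They show that the equilibrium state determines the cohomology class and that non-trivial classes have positive variance under Markov measures. These hypotheses might suggest that summable variation is the limit. For the existence of continuous transfer functions it is, as Jenkinson and Zhao \cite{JZ} have shown.

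On the negative side, the pressure of merely continuous potentials can have affine pieces (\cite{Is}, \cite{KQ}). The potentials of Hofbauer \cite{Ho} have variations of order $1/n$ and freeze at low temperature, where a point mass is the equilibrium state on a half-line of parameters. So some loss of identifiability at the order $1/n$ is classical, but these examples do not address question (2). The closest recent work known to us is by Jiang, Li and Sun \cite{JLS}. They exclude freezing under a weak log-log Dini condition, which involves the same lower limit as our quantity
\[ \kappa=\liminf_{n\to\infty}\frac{v_1+\dots+v_n}{\log n}. \]
Here $v_n\downarrow 0$ is a bound for the variations.

We show that $\kappa$ answers both questions on every mixing subshift of finite type. If $\kappa=0$ and $f_1,\dots,f_d$ are independent on periodic orbits, the pressure is affine on no segment at all, and both estimators are consistent on compact parameter sets. If $\kappa>0$, every H\"older Gibbs measure, fair coin tossing included, lies in an independent family with zero covariance matrix in which the parameter cannot be estimated. This happens in every neighbourhood of the H\"older potential and involves no freezing. We also find the sharp constant. If a H\"older Gibbs measure is an equilibrium state of $f_0$ and of $f_0+tg$ for one $t\ne0$, then it is one for all $|t|\le 1/\kappa$, and no larger radius is valid for the whole class of $g$.

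The example is built from a queue. Each occurrence of a long word brings a job, and jobs are served last-in first-out at a rate that decays with their age. The perturbing potential is the arriving work minus the service, and the backlog is its transfer function. The queue is stable under the Gibbs measure but overloaded on a periodic orbit.

Section \ref{sec:2} states the results, Section \ref{sec:3} collects background, and Section \ref{sec:4} contains the proofs. Section \ref{sec:5} gives two statistical examples and Section \ref{sec:6} a version for the doubling map.

\section{Main results}\label{sec:2}

Let $\Omega$ be a one-sided, topologically mixing subshift of finite type with more than one point, defined by a $\{0,1\}$-matrix. We write $\sigma$ for the shift, $\Omega^n$ for the admissible words of length $n$, $[x]$ for the cylinder of a word $x$, and $S_nf=\sum_{j<n}f\circ\sigma^j$. The set of invariant probabilities is $\M(\Omega)$, the entropy of $m$ is $h_m$, the pressure is $P$, and $m(f)=\int f\,dm$. By $\var_nf$ we denote the largest oscillation of $f$ on an $n$-cylinder.

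A \emph{modulus} is a non-increasing sequence $v=(v_n)_{n\ge1}$ of positive numbers tending to $0$. We put
\[ V(n)=v_1+\dots+v_n,\qquad \kappa=\kappa(v)=\liminf_{n\to\infty}\frac{V(n)}{\log n}\in[0,\infty], \]
and let $\Cv$ be the set of continuous $f:\Omega\to\R$ with $\var_nf\le v_n$ for all large $n$. Since $\kappa(cv)=c\kappa(v)$, results for $\kappa=0$ also cover $\var_nf=O(v_n)$.

\begin{definition}\label{def:2.1}
A continuous function is \emph{trivial} if it has the same mean on all periodic orbits. A vector $F=(f_1,\dots,f_d)$ of continuous functions is \emph{independent} if $\langle s,F\rangle$ is trivial only for $s=0$.
\end{definition}

Periodic measures are dense in $\M(\Omega)$, so adding a trivial function does not change the equilibrium states. Independence is therefore necessary for identifiability. It implies linear independence as cohomology classes in the sense of \cite{DKLL}, and for H\"older functions the two notions agree by Liv\v{s}ic's theorem.

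\subsection{Maximum likelihood and maximum potential estimators}\label{sec:2.1}

For a continuous potential $G$ let $\mathcal L_G\psi(x)=\sum_{\sigma y=x}e^{G(y)}\psi(y)$. An \emph{eigenmeasure} of $G$ is a probability $\nu$ with $\mathcal L_G^*\nu=e^{P(G)}\nu$. Eigenmeasures and equilibrium states always exist, and we do not assume that they are unique. A \emph{law for $\theta$} is an eigenmeasure or an equilibrium state of $F_\theta$.

\begin{definition}\label{def:2.2}
Let $\Theta\subset\R^d$ be compact and choose an eigenmeasure $\nu_t$ of $F_t$ for each $t\in\Theta$. A map $T_n:\Omega^n\to\Theta$ is a \emph{maximum likelihood estimator} (MLE) if $\nu_{T_n(x)}[x]\ge\frac12\sup_{t\in\Theta}\nu_t[x]$ for all $x$. It is a \emph{maximum potential estimator} (MPE) if $T_n(x)$ maximizes $\sum_{i=1}^d t_i\sup_{[x]}S_nf_i-nP(F_t)$ over $t\in\Theta$.
\end{definition}

These are the estimators of \cite{DKLL}, adapted to a compact parameter set. The factor $\frac12$ only serves to guarantee existence.

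\begin{theorem}\label{theo:2.3}
Let $f_0,\dots,f_d\in\Cv$, let $F=(f_1,\dots,f_d)$ be independent, let $\Theta$ be compact, and let $T_n=T_n(\X_n)$ be an MLE or an MPE.
\begin{enumerate}
\item There is $C$ such that for all $n\ge2$, all $\theta\in\Theta$ and every law $\P$ for $\theta$,
\[ \int|T_n-\theta|^2\,d\P\le e^{CV(n)}\,\frac{\log n}{n}. \]
\item If $\kappa=0$, then $t\mapsto P(F_t)$ is strictly convex on $\R^d$, and $T_n\to\theta$ almost surely under every law for $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

\subsection{Families without consistent estimators}\label{sec:2.2}

For the rest of Section \ref{sec:2}, $\mu$ is the invariant Gibbs measure and $\nu$ the eigenmeasure of a H\"older potential $f_0$. We put
\[ I(m)=P(f_0)-h_m-m(f_0),\qquad m\in\M(\Omega), \]
so that $I(\mu)=0$ and $I(m)>0$ for $m\neq\mu$. When the limits exist, we write
\[ \Cov_\mu(f,g)=\lim_{n\to\infty}\frac1n\int S_n(f-\mu(f))\,S_n(g-\mu(g))\,d\mu \]
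and $\Sigma^\mu=(\Cov_\mu(f_i,f_j))_{1\le i,j\le d}$. They exist on $\Cv$ if $v_n=O(1/n)$, see Lemma \ref{lem:3.2}.

\begin{theorem}\label{theo:2.4}
Let $0<\kappa\le\infty$, $d\ge1$ and $1/\kappa<\beta<\beta'$. There are an independent vector $(f_1,\dots,f_d)$ of functions in $\Cv$ and Borel functions $U_i:\Omega\to[0,\infty]$ with the following properties.
\begin{enumerate}
\item $\int e^{\beta U_i}d\mu\le2$ and $f_i=U_i-U_i\circ\sigma$ $\mu$-a.e. In particular $\Sigma^\mu=0$.
\item $m(f_i)\ge\mu(f_i)=0$ for all $m\in\M(\Omega)$.
\item Let $\theta\in\Theta_\beta=\{\theta\in\R^d:\sum_i\theta_i^+<\beta\}$. Then $P(F_\theta)=P(f_0)$, and $\mu$ is the only equilibrium state of $F_\theta$. The probability $\nu_\theta$ proportional to $e^{\sum_i\theta_iU_i}\nu$ is an eigenmeasure of $F_\theta$. If all $\theta_i\ge0$, it is the only one.
\item For each $i$, $\mu$ is not an equilibrium state of $f_0+\beta'f_i$.
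\end{enumerate}
\end{theorem}

The measures $\mu$ and $\nu_\theta$ are mutually equivalent on the space of infinite sequences. Hence no sequence of estimators is consistent at two different points of $\Theta_\beta$, whether the data come from the equilibrium state or from $\nu_\theta$.

\subsection{The sharp constant and the dichotomy}\label{sec:2.3}

\begin{theorem}\label{theo:2.5}
Let $\kappa<\infty$ and $g\in\Cv$. Assume one of the following.
\begin{enumerate}
\item[(a)] $g=c+U-U\circ\sigma$ $\mu$-a.e. for a constant $c$ and a measurable $U:\Omega\to\R$.
\item[(b)] $\mu$ is an equilibrium state of $f_0+tg$ for some $t\ne0$.
\item[(c)] $v_n=O(1/n)$ and $\Cov_\mu(g,g)=0$.
\end{enumerate}
Then
\begin{equation}\label{eq:2.1}
|m(g)-\mu(g)|\le\kappa\, I(m)\qquad\text{for all } m\in\M(\Omega).
\end{equation}
Equivalently, $\mu$ is an equilibrium state of $f_0+tg$ whenever $|t|\kappa\le1$.
\end{theorem}

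By Theorem \ref{theo:2.4}(4), the constant $\kappa$ in \eqref{eq:2.1} is optimal for every $\mu$ and every modulus with $\kappa<\infty$.

\begin{corollary}\label{cor:2.6}
For a modulus $v$ the following are equivalent.
\begin{enumerate}
\item $\kappa(v)=0$.
\item Every family as in Theorem \ref{theo:2.3} admits estimators that converge in probability to $\theta$ under every law for every $\theta\in\Theta$.
\item Every family as in Theorem \ref{theo:2.3} has strictly convex pressure.
\item If $g\in\Cv$ equals $U-U\circ\sigma$ $\mu$-a.e. for a measurable $U$, then all periodic sums of $g$ vanish.
\item If $g\in\Cv$ and $\mu$ minimizes $m(g)$ over $\M(\Omega)$, then $g$ is trivial.
\end{enumerate}
If $v_n=O(1/n)$, they are also equivalent to:
\begin{enumerate}
\item[(6)] $\Sigma^\mu$ is positive definite for every independent vector of functions in $\Cv$.
\end{enumerate}
\end{corollary}

Thus \cite[Theorem 2.6]{DKLL}, with independence as in Definition \ref{def:2.1}, extends to variations $o(1/n)$ and fails for variations $O(1/n)$.

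\begin{remark}\label{rem:2.7}
For one-sided Bernoulli shifts, Quas \cite{Qu} showed that a continuous function with a bounded measurable transfer function also has a continuous one. So the $U_i$ cannot be bounded there.

We make no claim about limit laws, and we do not use the one stated in \cite[Theorem 2.8]{DKLL}. (For coin tossing the MLE is the logit of the sample mean and is asymptotically normal, which does not agree with that statement.)
\end{remark}

\section{Preliminaries}\label{sec:3}

The letter $C$ denotes constants that may depend on $\Omega$, $v$, the given functions and the compact parameter set, but not on $n$. Since $V(n)\ge v_1>0$, additive constants can be absorbed into $CV(n)$. Note also that $V(n)=o(n)$.

\subsection{Distortion and finite volume measures}\label{sec:3.1}

Fix $b$ such that any two admissible words can be joined by a connecting word of length $b$. For each letter choose a point of $\Omega$ that may follow it. For $x\in\Omega^n$ let $\bar x\in[x]$ be $x$ followed by the point chosen for its last letter, and write $S_nf(x)=S_nf(\bar x)$. For $f\in\Cv$,
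\begin{equation}\label{eq:3.1}
\var_n(S_nf)\le V(n)+C.
\end{equation}
Suppose $x,x'\in\Omega^n$ agree outside a block $[p,p+\ell)\subset[0,n-1)$. Then the terms of the Birkhoff sums with index at least $p+\ell$ coincide, and \eqref{eq:3.1} applies to the first $p$ terms. Hence
\begin{equation}\label{eq:3.2}
\big|S_nf(x)-S_nf(x')-\big(S_\ell f(\sigma^p\bar x)-S_\ell f(\sigma^p\bar x')\big)\big|\le V(n)+C.
\end{equation}
For $f_0,\dots,f_d\in\Cv$ define
\[ Z_n(t)=\sum_{x\in\Omega^n}e^{S_nF_t(x)},\qquad \pi_{n,t}(x)=\frac{e^{S_nF_t(x)}}{Z_n(t)}. \]

\begin{lemma}\label{lem:3.1}
Uniformly for $t$ in a compact set:
\begin{enumerate}
\item $|\log Z_n(t)-nP(F_t)|\le CV(n)$.
\item $|\log\nu_t[x]-\log\pi_{n,t}(x)|\le CV(n)$ for every eigenmeasure $\nu_t$ of $F_t$ and $x\in\Omega^n$.
\item $\sum_{x\in\Omega^n}\P[x]\log(\P[x]/\pi_{n,t}(x))\le CV(n)$ for every law $\P$ for $t$.
\end{enumerate}
\end{lemma}

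\begin{proof}
(1) Cutting and joining words gives $Z_{kn}\le(e^{CV(n)}Z_n)^k$ and $Z_{k(n+b)}\ge(e^{-CV(n)}Z_n)^k$. Let $k\to\infty$.

(2) We have $\nu_t[x]=e^{-nP(F_t)}\int_{\{y:xy\in\Omega\}}e^{S_nF_t(xy)}d\nu_t(y)$, and the domain of integration contains a $1$-cylinder. Every $1$-cylinder $E$ has $\nu_t(E)\ge1/C$, because $\mathcal L_{F_t}^{b+1}\1_E\ge1/C$ everywhere. Now use \eqref{eq:3.1} and (1).

(3) For eigenmeasures this follows from (2). For an equilibrium state we have $\sum\P[x]\log\P[x]\le-nh_\P$, and by (1)
\[ -\sum\P[x]\log\pi_{n,t}(x)\le nP(F_t)-n\P(F_t)+CV(n)=nh_\P+CV(n).\qedhere \]
\end{proof}

\subsection{Gibbs measures of H\"older potentials}\label{sec:3.2}

We recall some classical facts (see \cite{Bo}). If $f_0$ is H\"older, then $\mu$ is ergodic, $d\mu/d\nu$ is bounded away from $0$ and $\infty$, and
\begin{equation}\label{eq:3.3}
|\log\mu[x]-S_nf_0(y)+nP(f_0)|\le C\qquad(x\in\Omega^n,\ y\in[x]).
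\end{equation}
There is $Q\ge1$ such that
\begin{equation}\label{eq:3.4}
\mu(E\cap\sigma^{-n}E')\le Q\mu(E)\mu(E')
\end{equation}
for every union $E$ of $n$-cylinders and every Borel set $E'$. The measure $\mu$ is $\psi$-mixing with exponentially decaying coefficients $\psi(r)$. Finally, $\max_{x\in\Omega^n}\mu[x]$ decays exponentially, so by \eqref{eq:3.3} the function $I$ is bounded away from $0$ on periodic measures.

\begin{lemma}\label{lem:3.2}
Let $v_n=O(1/n)$, $g\in\Cv$ and $\mu(g)=0$, and put $\zeta_n=\|S_ng\|_{L^2(\mu)}$. Then $\zeta_n^2/n$ converges. If the limit is $0$, then $\zeta_n=O(\log^2n)$.
\end{lemma}

\begin{proof}
Let $N=n+n'$ and $r=\lceil\log^2N\rceil$. Let $Y$ be the conditional expectation of $S_ng$ given the first $(n-r)^+$ coordinates. Then $\|S_ng-Y\|_\infty\le C\log^2N$ and $|\mu(Y\cdot S_{n'}g\circ\sigma^n)|\le CN^2\psi(r)\le C$. Therefore
\begin{equation}\label{eq:3.5}
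\big|\zeta_N-(\zeta_n^2+\zeta_{n'}^2)^{1/2}\big|\le C\log^2N.
\end{equation}
Splitting $N$ into halves shows that $\max_{n\le2^k}\zeta_n/\sqrt n$ increases by at most $Ck^22^{-k/2}$ from $k-1$ to $k$. So $\zeta_n=O(\sqrt n)$, and \eqref{eq:3.5} gives $\zeta_N^2\le\zeta_n^2+\zeta_{n'}^2+CN^{2/3}$. By \cite{BE}, the subadditive lemma remains true with an increasing error term $\varphi(N)$ satisfying $\sum\varphi(N)/N^2<\infty$. Hence $\zeta_n^2/n$ converges. If the limit is $0$, then \eqref{eq:3.5} with $N=2n,4n,\dots$ gives
\[ \frac{\zeta_n}{\sqrt n}\le C\sum_{k\ge1}\frac{\log^2(2^kn)}{\sqrt{2^kn}}\le C\,\frac{\log^2(2n)}{\sqrt n}.\qedhere \]
\end{proof}

The existence of $\Cov_\mu(f,g)$ on $\Cv$ follows by polarization.

\section{Proof of the main theorems}\label{sec:4}

\subsection{Convexity in finite volume}\label{sec:4.1}

The next proof gives each site a random interaction range. This device goes back to Berbee \cite{Be}; see also \cite{ES}.

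\begin{proposition}\label{prop:4.1}
Let $f_0,\dots,f_d\in\Cv$, let $F$ be independent and let $K\subset\R^d$ be compact and convex. For all large $n$ and all $t,t'\in K$,
\begin{equation}\label{eq:4.1}
\frac{\log Z_n(t)+\log Z_n(t')}2-\log Z_n\Big(\frac{t+t'}2\Big)\ge\lambda_n|t-t'|^2,\qquad\lambda_n=ne^{-CV(n)}.
\end{equation}
\end{proposition}

\begin{proof}
The Hessian of $\log Z_n$ at $t$ is the covariance matrix of $S_nF$ under $\pi=\pi_{n,t}$. So it suffices to show that $S_ng$ has variance at least $ne^{-CV(n)}$ under $\pi$, uniformly for $t\in K$ and $g=\langle s,F\rangle$ with $|s|=1$.

\emph{Two interchangeable words.} By independence there are $d+1$ periodic orbits on which the means of $F$ are affinely independent. On two of them the means of $g$ differ by at least some $c_0>0$ that does not depend on $s$. For $\ell>2b+2$, add connecting words to segments of these two orbits to obtain $w,w'\in\Omega^\ell$ with the same first letter and the same last letter, such that
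\[ \inf_{[w]}S_\ell g-\sup_{[w']}S_\ell g\ge c_0\ell-CV(\ell). \]
Take $\ell=\lceil C_1V(n)\rceil$ and consider the blocks $[i\ell,(i+1)\ell)$ with $1\le i\le n/\ell-2$. For large $n$ there are at least $n/(2\ell)$ of them. If $C_1$ is large enough, \eqref{eq:3.2} shows that replacing $w'$ by $w$ in a block always raises $S_ng$ by at least $1$.

Any $x\in\Omega^n$ can be made to read $w$ in a given block by altering that block and $b$ places on either side. This map is at most $e^{C\ell}$-to-one and changes $S_nF_t$ by at most $CV(n)$. So each block reads $w$ with $\pi$-probability at least $e^{-CV(n)}$.

\emph{Random ranges.} Let $G_r(y)$ be the minimum of $F_t$ on the $r$-cylinder containing $y$. Put $\gamma_1=e^{G_1}$ and $\gamma_r=e^{G_r}-e^{G_{r-1}}\ge0$ for $r\ge2$, so that $\sum_r\gamma_r=e^{F_t}$. Give a pair $(x,\rho)\in\Omega^n\times\{1,2,\dots\}^n$ the probability
\begin{equation}\label{eq:4.2}
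\frac1{Z_n(t)}\prod_{j=0}^{n-1}\gamma_{\rho_j}(\sigma^j\bar x).
\end{equation}
Then $x$ has law $\pi$. Given $x$, the $\rho_j$ are independent, and $\rho_j\le r$ has probability at least $e^{-\var_rF_t}$. Call a block $[p,p+\ell)$ \emph{free} if it reads $w$ or $w'$, if $\rho_j\le p-j$ for all $j<p$, and if $\rho_j=1$ for all $j$ in the block. Each block is free with probability at least $e^{-CV(n)}$.

Condition on $\rho$, on the set of free blocks, and on the letters outside them. A factor of \eqref{eq:4.2} with $j$ outside the free blocks does not involve their letters. A factor with $j$ inside a free block depends only on $x_j$ and lies in $[1/C,C]$. So the indicators $\xi_B$ that the free blocks $B$ read $w$ are conditionally independent, with a common variance $\eta\ge e^{-C\ell}$. Switching $\xi_B$ from $0$ to $1$ raises $S_ng$ by at least $1$, so the conditional covariance of $S_ng$ and $\xi_B$ is at least $\eta$. By Bessel's inequality, the conditional variance of $S_ng$ is at least $\eta$ times the number of free blocks. Taking expectations bounds the variance below by $\eta\,\frac n{2\ell}\,e^{-CV(n)}$, as required.
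\end{proof}

\subsection{Anti-concentration of Birkhoff sums}\label{sec:4.2}

In this subsection and the next, $f_0$ is H\"older. If $\kappa<\infty$, fix an infinite set $\mathcal N$ of integers along which $V(n)/\log n\to\kappa$. The last step of the following proof is Erd\H{o}s's argument for the Littlewood--Offord problem \cite{Er}.

\begin{proposition}\label{prop:4.2}
Let $\kappa<\infty$, $g\in\Cv$ and $\mu(g)=0$. If $m(g)>\kappa I(m)$ for some ergodic $m$, then there is $\gamma>0$ such that $\mu(|S_ng|\le n^\gamma)\to0$ along $\mathcal N$.
\end{proposition}

\begin{proof}
Choose $L>0$ with $Lm(g)>\kappa$ and $LI(m)<1$. Then choose $\varepsilon,\gamma>0$ with
\[ L(m(g)-2\varepsilon)>\kappa,\qquad L(I(m)+\varepsilon)<1-3\gamma. \]
Let $n\in\mathcal N$ be large and $\ell=\lceil L\log n\rceil$. Call $w\in\Omega^\ell$ \emph{high} if $S_\ell g\ge(m(g)-\varepsilon)\ell$ on $[w]$, and \emph{low} if $S_\ell g\le\varepsilon\ell$ on $[w]$. By \eqref{eq:3.2}, an admissible replacement of a low block by a high block inside $[0,n-1)$ raises $S_ng(x)$ by at least
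\begin{equation}\label{eq:4.3}
(m(g)-2\varepsilon)\ell-V(n)-C\ge1.
\end{equation}

By the theorems of Birkhoff and Shannon--McMillan--Breiman, there are at least $e^{(h_m-o(1))\ell}$ words of length $\ell-2b$ along which $g$ and $f_0$ have averages $m(g)+o(1)$ and $m(f_0)+o(1)$. Add connecting words on both sides and apply \eqref{eq:3.3}. It follows that the high words that fit between any two prescribed letters have total $\mu$-measure at least $e^{-(I(m)+o(1))\ell}$. The same argument with $\mu$ in place of $m$ gives the bound $e^{-o(\ell)}$ for low words.

Let $r=\lceil\log^2n\rceil$, let $\tilde f_0$ be the minimum of $f_0$ on $r$-cylinders, and let $\pi$ be the probability on $\Omega^n$ proportional to $e^{S_n\tilde f_0}$. Since $n\var_rf_0\to0$, we have $1/C\le\pi(x)/\mu[x]\le C$. Place $M=\lfloor n/(\ell+r)\rfloor-1$ blocks of length $\ell$ in $[0,n)$, separated from each other and from both ends by at least $r$ places. Condition on all letters outside the blocks. Under $\pi$ the blocks are then independent. By \eqref{eq:3.3} and the bounded distortion of $f_0$, each word $w$ that fits in a block has conditional probability at least $\mu[w]/C$. So for large $n$ each block is high with conditional probability at least $q=e^{-(I(m)+\varepsilon)\ell}$, and the same holds for low. Moreover $Mq\ge n^{3\gamma}$.

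The blocks can therefore be sampled as follows. Mark each one independently with probability $2q$. For a marked block, draw one word conditioned to be high and one conditioned to be low, and choose between them by a fair coin. Draw an unmarked block from the remaining part of its law. The number $N$ of marked blocks is at least $n^{3\gamma}$ with probability tending to $1$.

Now fix everything except the $N$ coins. By \eqref{eq:4.3}, the coin outcomes for which $S_ng(x)$ lies in a given half-open unit interval form an antichain. By Sperner's theorem they have probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. Since $\var_n(S_ng)\le C\log n$ on $\mathcal N$, we obtain
\[ \mu(|S_ng|\le n^\gamma)\le C(n^\gamma+\log n)\,n^{-3\gamma/2}+o(1).\qedhere \]
\end{proof}

\subsection{The queue}\label{sec:4.3}

We divide the possible ages of a job into classes $J_k$ and assign a service rate $u_j$ to each age $j$.

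\begin{lemma}\label{lem:4.3}
Let $\kappa(v)>1$. There are integers $0=R_0<R_1<\cdots$ and numbers $0\le u_j\le v_j$ such that, with $J_k=(R_{k-1},R_k]$ and $\max\varnothing=0$,
\begin{gather}
\sum_{k\ge1}\max\{u_j:j\in J_k,\ j\ge n\}\le v_n\qquad(n\ge1),\label{eq:4.4}\\
\Lambda:=\sum_{t=1}^\infty e^{-c(t)}<\infty,\qquad\text{where } c(t)=\sum_{k\ge1:\,R_k<t}\ \sum_{j\in J_k}u_j.\label{eq:4.5}
\end{gather}
\end{lemma}

\begin{proof}
Choose $\lambda>1$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)\kappa>\lambda$. The sequence
\[ \hat v_j=(1-\varepsilon)v_j+\min\{\varepsilon v_j,\lambda/j\} \]
is at most $v_j$, and both of its summands are non-increasing. Put
\[ \tau_j=j(\hat v_j-\hat v_{j+1})\ge0,\qquad\Gamma(n)=\sum_{j\le n}\tau_j=\sum_{j\le n}(\hat v_j-\hat v_{n+1}). \]
Let $q=\min\{n,\lceil\lambda/(\varepsilon v_{n+1})\rceil\}$. The first summand of $\hat v$ contributes to $\Gamma(n)$ at least $(1-\varepsilon)(V(q)-qv_{n+1})\ge\lambda\log q-C$. The second equals $\lambda/j$ for $q<j\le n$, so it contributes at least $\sum_{q<j\le n}(\frac\lambda j-\frac\lambda{n+1})\ge\lambda\log(n/q)-C$. Thus
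\[ \Gamma(n)\ge\lambda\log n-C. \]

Choose an integer $M\ge2$ with $\lambda'=(1-1/M)^2\lambda>1$, and let $N_k=M^{Mk}$. For $k\ge1$, the interval $(N_k,N_{k+1}]$ is the disjoint union of $M$ intervals of the form $(R,MR]$. Let $(R_k,MR_k]$ be one on which $\sum\tau_j$ is least, and call its points \emph{exceptional}. For $j\in J_k$ put $u_j=\hat v_j-\hat v_{R_k+1}$. The left side of \eqref{eq:4.4} then telescopes to $\hat v_n\le v_n$. Furthermore
\[ \sum_{j\in J_k}u_j=\sum_{j\in J_k}\Big(1-\frac{R_{k-1}}j\Big)\tau_j, \]
and the bracket is at least $1-1/M$ unless $j$ is exceptional. The exceptional $j\le N_k$ carry at most the fraction $1/M$ of $\Gamma(N_k)$. For $k\ge1$ and $t\in J_{k+1}$ we have $N_k\le R_k<t\le M^{2M}N_k$, and hence
\[ c(t)\ge(1-1/M)^2\,\Gamma(N_k)\ge\lambda'\log t-C. \]
This proves \eqref{eq:4.5}.
\end{proof}

Fix these data. Let $w\in\Omega^\ell$ and $W>0$, and let $\phi$ be continuous with $0\le\phi\le W\1_{[w]}$. Put $r_\ell=\phi$, and $s_j=0$ for $j\le\ell$. For $j>\ell$ with $j\in J_k$, define recursively the non-negative continuous functions
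\begin{equation}\label{eq:4.6}
s_j=\min\Big\{r_{j-1}\circ\sigma,\ \Big(u_j-\sum_{i\in J_k,\,i<j}s_i\Big)^+\Big\},\qquad r_j=r_{j-1}\circ\sigma-s_j.
\end{equation}
One may read $x$ as a record of the past, with $\sigma x$ the record one step earlier. Then $s_j$ is the service now given to the job of age $j$, and $r_j$ is its remaining work. Each class has its own server, which attends to younger jobs first. Set
\[ g=\phi-\sum_{j}s_j,\qquad H_n=\sum_{j=\ell}^nr_j,\qquad H=\lim_{n\to\infty}H_n\in[0,\infty]. \]
As in Loynes's construction \cite{Loy}, the backlog $H$ is a monotone limit over longer and longer pasts.

If $j\in J_k$ and $s_j(x)>0$, then $\sum_{i\in J_k,i\le j}s_i(x)\le u_j$. Apply this to the largest such $j\ge n$ in each class and use \eqref{eq:4.4}. This gives
\begin{equation}\label{eq:4.7}
0\le\sum_{j\ge n}s_j\le v_n,
\end{equation}
so $g$ is continuous. Summing \eqref{eq:4.6} gives, at every point,
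\begin{equation}\label{eq:4.8}
H_n=\phi-\sum_{j\le n}s_j+H_{n-1}\circ\sigma\quad(n\ge\ell),\qquad H=g+H\circ\sigma.
\end{equation}

Call an integer $a\ge\ell$ a \emph{job} of $x$ if $\phi(\sigma^{a-\ell}x)>0$. The next lemma says that a large backlog can only come from a tight group of jobs. Counting clusters scale by scale is in the spirit of the contour argument of Fr\"ohlich and Spencer \cite{FS}.

\begin{lemma}\label{lem:4.4}
For every $x\in\Omega$ and $n\ge\ell$ there are $q\ge0$ and jobs $a_1<\dots<a_q$ of $x$ such that, with $a_0=0$,
\[ H_n(x)\le\sum_{i=1}^q\big(W+V(\ell)-c(a_i-a_{i-1})\big). \]
\end{lemma}

\begin{proof}
For $1\le j\le a$ let $s(a,j)=s_j(\sigma^{a-j}x)$. This is the service that $a$ received at age $j$, and it vanishes unless $a$ is a job. For a job $a$ and $0\le j\le a$ put
\[ r(a,j)=\phi(\sigma^{a-\ell}x)-\sum_{i\le j}s(a,i). \]
This is non-increasing in $j$, and by \eqref{eq:4.6} it equals $r_j(\sigma^{a-j}x)$ for $j\ge\ell$. Call $a$ \emph{unfinished} if $r(a,a)>0$. Say that $a$ \emph{survives $k$} if $r(a,\min\{a,R_k\})>0$. Every job survives $0$, and an unfinished job survives every $k$.

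Let $A$ be the smallest set of jobs that contains all unfinished jobs $a\le n$ and is closed under the following rule.
\begin{itemize}
\item[($*$)] If $a\in A$, $k\ge1$, and $a'$ is a job with $0<a-a'\le R_k$ that survives $k-1$, then $a'\in A$.
\end{itemize}
Write $A=\{a_1<\dots<a_q\}\subset[\ell,n]$. Then
\begin{equation}\label{eq:4.9}
H_n(x)=\sum_{a\in A}r(a,a)\le qW-\sum_{a\in A}\sum_{j\le a}s(a,j).
\end{equation}

Fix $k\ge1$ and cut $A\cup\{0\}$ into clusters at the gaps longer than $R_k$. Let $B$ be a cluster not containing $0$, and let $a=\max B$. Then $a>R_k$. We claim that $a$ survives $k$. This is clear if $a$ is unfinished. Otherwise, by minimality of $A$, there are $a''\in A$ and $k'$ such that $0<a''-a\le R_{k'}$ and $a$ survives $k'-1$. Since $a''\notin B$, we have $a''-a>R_k$. So $k'>k$, which proves the claim.

Let $j\in J_k$ with $j>\ell$. Since $r(a,j)>0$, the minimum in \eqref{eq:4.6} at the point $\sigma^{a-j}x$ is attained by its second argument. Hence
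\[ \sum_{i\in J_k,\,i\le j}s(a-j+i,\,i)=\sum_{i\in J_k,\,i\le j}s_i(\sigma^{a-j}x)\ge u_j. \]
If a term $s(a',i)$ on the left is positive, then $a'$ is a job that survives $k-1$, and $0\le a-a'<R_k$. By ($*$) it lies in $A$, and therefore in $B$. Different pairs $(i,j)$ give different pairs $(a',i)$. Summing over $j$ we get
\[ \sum_{a'\in B}\ \sum_{i\in J_k,\,i\le a'}s(a',i)\ge\sum_{j\in J_k,\,j>\ell}u_j. \]
There is one such cluster $B$ for each gap $a_i-a_{i-1}>R_k$. Now sum over $B$ and $k$, and use $\sum_{j\le\ell}u_j\le V(\ell)$. This shows that the double sum in \eqref{eq:4.9} is at least $\sum_{i=1}^q(c(a_i-a_{i-1})-V(\ell))$.
\end{proof}

\begin{proposition}\label{prop:4.5}
Let $\kappa(v)>1$ and $0<\varepsilon<1$. Let $\ell$ be sufficiently large and let $O$ be a periodic orbit of least period $\ell$, with invariant probability $m_O$. There are $g\in\Cv$ and a Borel function $H:\Omega\to[0,\infty]$ such that:
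\begin{enumerate}
\item $H=g+H\circ\sigma$ everywhere, and $\int e^Hd\mu\le2$.
\item $0\le m(g)\le I(m)$ for all $m\in\M(\Omega)$.
\item $m_O(g)\ge(1-\varepsilon)I(m_O)$, and $g=0$ on every other orbit of least period $\ell$.
\item There is $C_O$ with $\sup_{[x]}S_ng\le\inf_{[x]}H+C_O$ for all $n$ and $x\in\Omega^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $w$ be the lexicographically least word of length $\ell$ that occurs along $O$. It is a Lyndon word, so no proper non-empty prefix of $w$ is also a suffix \cite[Chapter 5]{Lot}. Thus two occurrences of $w$ never overlap. Put
\[ W=-\log(2Q\Lambda\mu[w])-V(\ell). \]
By \eqref{eq:3.3}, $W/\ell=I(m_O)+o(1)$ as $\ell\to\infty$, uniformly in $O$. Since $I(m_O)$ is bounded away from $0$, for large $\ell$ we have
\begin{equation}\label{eq:4.10}
W/\ell-v_\ell\ge(1-\varepsilon)I(m_O)>0.
\end{equation}
Apply the construction with $\phi=W\1_{[w]}$. By induction, $r_j$ and $s_j$ depend only on the first $j$ coordinates. So \eqref{eq:4.7} gives $\var_ng\le v_n$ for $n\ge\ell$.

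(1) The identity is \eqref{eq:4.8}. As occurrences of $w$ do not overlap, \eqref{eq:3.4} shows that given integers $a_1<\dots<a_q$ are all jobs with probability at most $(Q\mu[w])^q$. We exponentiate the bound of Lemma \ref{lem:4.4}, sum over all choices of $q$ and of the gaps $a_i-a_{i-1}$, and let $n\to\infty$:
\begin{equation}\label{eq:4.11}
\int e^Hd\mu\le\sum_{q\ge0}\big(Q\mu[w]\,e^{W+V(\ell)}\Lambda\big)^q=\sum_{q\ge0}2^{-q}=2.
\end{equation}

(2) Integrating \eqref{eq:4.8} gives $m(g)=\lim_n m(r_n)\ge0$. By (1), $S_ng\le H$ and so $\int e^{S_ng}d\mu\le2$. With \eqref{eq:3.1} and \eqref{eq:3.3} this yields $P(f_0+g)\le P(f_0)$. The variational principle now gives $m(g)\le I(m)$.

(3) By \eqref{eq:4.7}, $g\ge\phi-v_\ell$, so the inequality follows from \eqref{eq:4.10}. The word $w$ does not occur along any other orbit of least period $\ell$, so $\phi$ and all $s_j$ vanish there.

(4) By \eqref{eq:4.8}, $H_n\ge g+H_{n-1}\circ\sigma$ for $n\ge\ell$. Iterating and using $g\le W$ gives $S_ng\le H_n+\ell W$ for all $n$, where $H_n=0$ for $n<\ell$. Finally, $H_n\le H$ and $H_n$ is constant on $n$-cylinders.
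\end{proof}

\subsection{Conclusion of the proofs}\label{sec:4.4}

\begin{proof}[Proof of Theorem \ref{theo:2.3}]
Let $L_n(t)=\log\pi_{n,t}(\X_n)$. By \eqref{eq:3.1} and Lemma \ref{lem:3.1}, both estimators satisfy
\begin{equation}\label{eq:4.12}
L_n(T_n)\ge L_n(\theta)-CV(n).
\end{equation}

\emph{Part 1.} Since $\Theta$ is bounded, it suffices to treat large $n$. Let $\mathcal E\subset\Theta$ be a $1/n$-net with at most $Cn^d$ points. With $\lambda_n$ from Proposition \ref{prop:4.1} for the convex hull of $\Theta$, put
\[ Y=\sum_{t\in\mathcal E}\exp\big(\tfrac12(L_n(t)-L_n(\theta))+\lambda_n|t-\theta|^2\big). \]
Under $\pi_{n,\theta}$ the mean of $e^{(L_n(t)-L_n(\theta))/2}$ is $Z_n(\frac{t+\theta}2)/\sqrt{Z_n(t)Z_n(\theta)}$. So by \eqref{eq:4.1} the mean of $Y$ is at most $Cn^d$. Jensen's inequality and Lemma \ref{lem:3.1}(3) give
\[ \int\log Y\,d\P\le\log\sum_x\pi_{n,\theta}(x)Y(x)+\sum_x\P[x]\log\frac{\P[x]}{\pi_{n,\theta}(x)}\le C(\log n+V(n)). \]
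Let $t_n\in\mathcal E$ be a point within $1/n$ of $T_n$. The function $L_n$ is $Cn$-Lipschitz, so \eqref{eq:4.12} gives $\log Y\ge\lambda_n|t_n-\theta|^2-CV(n)$. Hence
\[ \int|T_n-\theta|^2d\P\le2n^{-2}+C(\log n+V(n))/\lambda_n, \]
which is the claim after enlarging $C$.

\emph{Part 2.} Write $p(t)=P(F_t)$. For $t\ne t'$ and large $n$, \eqref{eq:4.1} and Lemma \ref{lem:3.1}(1) give
\[ \frac{p(t)+p(t')}2-p\Big(\frac{t+t'}2\Big)\ge e^{-CV(n)}|t-t'|^2-\frac{CV(n)}n. \]
The right side is eventually positive along a sequence with $V(n)=o(\log n)$. So $p$ is strictly convex.

Let $\alpha_n=S_nF(\X_n)/n$. We claim that almost surely every accumulation point $\alpha$ of $(\alpha_n)$ satisfies
\begin{equation}\label{eq:4.13}
\langle\alpha,t-\theta\rangle\le p(t)-p(\theta)\qquad(t\in\R^d).
\end{equation}
If $\P$ is an equilibrium state, so are almost all of its ergodic components, and the claim follows from the ergodic theorem and the variational principle. If $\P$ is an eigenmeasure, Lemma \ref{lem:3.1} gives $\int e^{n\langle\alpha_n,t-\theta\rangle}d\P\le e^{n(p(t)-p(\theta))+o(n)}$ for each $t$. Markov's inequality and the Borel--Cantelli lemma then give \eqref{eq:4.13} for rational $t$, and hence for all $t$.

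By strict convexity, \eqref{eq:4.13} is strict for $t\ne\theta$. By \eqref{eq:4.12}, every accumulation point $(\alpha,t)$ of $(\alpha_n,T_n)$ satisfies the reverse inequality. Therefore $t=\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2.4}]
Choose $\varepsilon>0$ with $(1-\varepsilon)\beta'>\beta$. For a large $\ell$ take distinct orbits $O_0,\dots,O_d$ of least period $\ell$. Apply Proposition \ref{prop:4.5} with the modulus $\beta v$ to $O_1,\dots,O_d$, and divide the resulting functions $g$ and $H$ by $\beta$ to obtain $f_i\in\Cv$ and $U_i$. The mean of $\langle s,F\rangle$ is $0$ on $O_0$ and $s_im_{O_i}(f_i)$ on $O_i$, so $F$ is independent.

Statements (1) and (2) follow from the proposition and from $\|S_nf_i\|_{L^2(\mu)}\le2\|U_i\|_{L^2(\mu)}$. Statement (4) holds because $\beta'm_{O_i}(f_i)>I(m_{O_i})$, while $\mu(f_i)=0$.

For (3), let $\theta\in\Theta_\beta$. For all $m\in\M(\Omega)$,
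\[ h_m+m(F_\theta)\le P(f_0)-\Big(1-\frac1\beta\sum_i\theta_i^+\Big)I(m), \]
with equality for $m=\mu$. This identifies the pressure and the equilibrium state.

The set $\Omega_0$ on which all $U_i$ are finite has full measure and satisfies $\sigma^{-1}\Omega_0=\Omega_0$. On it put $U=\sum_i\theta_iU_i$. The function $e^U\le\max_ie^{\beta U_i}$ is $\nu$-integrable, and $e^U\mathcal L_{F_\theta}\psi=\mathcal L_{f_0}(e^U\psi)$ on $\Omega_0$. Integrating against $\nu$ shows that $\nu_\theta$ is an eigenmeasure.

Finally, let all $\theta_i\ge0$ and let $\nu'$ be any eigenmeasure of $F_\theta$. By \eqref{eq:3.3} and Proposition \ref{prop:4.5}(4),
\[ \nu'[x]\le e^{-nP(f_0)}\sup_{[x]}e^{S_nF_\theta}\le C\nu_\theta[x]\qquad(x\in\Omega^n). \]
So $\nu'=\varrho\,\nu_\theta$ with $\varrho$ bounded. The two eigenmeasure equations give, for continuous $\psi$,
\[ \int\psi\cdot(\varrho\circ\sigma)\,d\nu_\theta=e^{-P(f_0)}\int\varrho\,\mathcal L_{F_\theta}\psi\,d\nu_\theta=\int\psi\varrho\,d\nu_\theta. \]
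Thus $\varrho$ is invariant. Since $\nu_\theta$ is equivalent to the ergodic measure $\mu$, we get $\varrho=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:2.5}]
In case (a) the sums $S_ng-nc=U-U\circ\sigma^n$ are tight, so $c=\mu(g)$ by the ergodic theorem. In all cases we may subtract a constant and assume $\mu(g)=0$. We claim that $\mu(|S_ng|\le n^\gamma)\to1$ along $\mathcal N$ for every $\gamma>0$.

In case (a) this follows from tightness, and in case (c) from Lemma \ref{lem:3.2}. In case (b) we have $P(f_0+tg)=P(f_0)$. Lemma \ref{lem:3.1}(1) for the modulus $v_n+\var_nf_0$, together with \eqref{eq:3.1} and \eqref{eq:3.3}, gives $\int e^{tS_ng}d\mu\le e^{CV(n)}$. Since $S_ng$ has mean zero, Jensen's inequality yields
\[ \int|tS_ng|\,d\mu=2\int(tS_ng)^+d\mu\le2\log\big(1+e^{CV(n)}\big). \]
This is $O(\log n)$ along $\mathcal N$, which proves the claim.

Proposition \ref{prop:4.2}, applied to $g$ and to $-g$, now gives \eqref{eq:2.1} for ergodic $m$. Ergodic decomposition extends it to all $m$. The reformulation is the variational principle.
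\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2.6}]
Let $\kappa=0$. Then (2) and (3) follow from Theorem \ref{theo:2.3}. Statement (4) follows from Theorem \ref{theo:2.5}(a), whose proof shows that $\mu(g)=0$. In (5), $\mu$ is an equilibrium state of $f_0-g$, so case (b) applies. For (6), apply case (c) to $g=\langle s,F\rangle$ with $\sum|s_i|=1$.

If $\kappa>0$, Theorem \ref{theo:2.4} contradicts each of (2)--(6). For (2) and (3) we apply it with $f_0=0$.
\end{proof}

\section{Applications}\label{sec:5}

\begin{example}\label{ex:5.1}
If $v_n=o(1/n)$, then $V(n)=o(\log n)$, and the bound in Theorem \ref{theo:2.3}(1) is $n^{-1+o(1)}$. For the non-summable modulus $v_n=1/(n\log(n+1))$ it is $O((\log n)^C/n)$. For $v_n=1/n$, Theorem \ref{theo:2.4} shows that the maximal risk need not tend to $0$ for any estimator. So the factor $e^{CV(n)}$ cannot in general be replaced by $e^{o(V(n))}$. We do not claim that it is optimal for each individual modulus.
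\end{example}

\begin{example}\label{ex:5.2}
Section 5.2 of \cite{DKLL} tests whether one of the potentials has any influence. Take the full shift on two letters and $f_0=0$, so that $\mu=\nu$ is fair coin tossing. Let $d=1$, $v_n=1/n$ and $\beta>1$, and take $f_1$ from Theorem \ref{theo:2.4}. For $0<\theta<\beta$, Jensen's inequality gives $\int e^{\theta U_1}d\mu\le2^{\theta/\beta}$, and hence $\nu_\theta\ge2^{-\theta/\beta}\nu$. So every level $\alpha$ test of the hypothesis $\theta=0$ has power at most
\[ 1-(1-\alpha)\,2^{-\theta/\beta} \]
against the unique eigenmeasure of $\theta f_1$, even if it may use the entire infinite sequence. Against the equilibrium state its power is at most $\alpha$.
\end{example}

\section{A modification for the doubling map}\label{sec:6}

The recursion \eqref{eq:4.6} uses only sums, differences, minima and positive parts, so it also works on connected spaces. Let $D(y)=2y$ on $\R/\mathbb Z$ with Lebesgue measure, and let $\omega_g$ denote the modulus of continuity of $g$.

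\begin{theorem}\label{theo:6.1}
If $\omega_g(\delta)=o(1/\log(1/\delta))$ and $g=U-U\circ D$ a.e. for a measurable $U$, then all periodic sums of $g$ vanish. On the other hand, there is a function $g$ with $\omega_g(\delta)=O(1/\log(1/\delta))$ that has a non-zero periodic sum and satisfies $g=H-H\circ D$ a.e., where $H\ge0$ and $\int e^H\,dy\le2$.
\end{theorem}

\begin{proof}
Let $\chi$ be the binary coding map from the full shift on two letters. In the first statement $\var_n(g\circ\chi)=o(1/n)$, so Corollary \ref{cor:2.6}(4) applies.

For the second, take $f_0=0$, $v_n=2/n$ and $\varepsilon=1/2$, and choose $\ell\ge2$, $w$ and $W$ as in the proof of Proposition \ref{prop:4.5}. The periodic point $y_w=\chi(ww\cdots)$ is not a dyadic rational, so it lies in the interior of the interval $\chi[w]$. Choose a Lipschitz function $\phi$ with values in $[0,W]$, supported in this interior, with $\phi(y_w)=W$. Define $r_j$, $s_j$, $g$ and $H$ as in Section \ref{sec:4.3}, with $D$ in place of $\sigma$.

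Composing with $\chi$ gives the symbolic construction for $\phi\circ\chi\le W\1_{[w]}$. So \eqref{eq:4.7}, \eqref{eq:4.8} and Lemma \ref{lem:4.4} apply, and the computation \eqref{eq:4.11} is unchanged. The mean of $g$ on the orbit of $y_w$ is at least $W/\ell-v_\ell>0$.

Let $\Xi_j$ be the sum of the Lipschitz constants of all $r_i$ and $s_i$ with $\ell\le i\le j$. By \eqref{eq:4.6}, $s_j$ and $r_j$ have Lipschitz constants at most $2\Xi_{j-1}$ and $4\Xi_{j-1}$, so $\Xi_j\le7\Xi_{j-1}$. With \eqref{eq:4.7} this gives $\omega_g(\delta)\le C7^n\delta+2/n$ for all $n\ge1$. For small $\delta$ take $n=\lfloor\frac14\log(1/\delta)\rfloor$, for which $7^n\delta\le\sqrt\delta$.
\end{proof}

\end{document}
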